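# The value of redundancy in frame estimation of spot volatility

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much the redundancy of a frame can lower the mean integrated squared error of a spot volatility estimator that truncates a frame expansion at a non-random index set. Prices have Lévy jumps of activity index below one. Redundancy at most $r$ means that every frame element has inner product at least $1/r$ with its dual. For a class of stochastic volatility models with power-law spectrum, which includes the stationary Heston model with leverage, we find the smallest asymptotic error as an explicit function of $r$ and construct frames that attain it. In the Heston model its ratio to the error of the best linear smoother is $4/\pi$ at $r=1$, about $1.014$ at $r=2$, and $1+O(r^{-3})$ for large $r$. In the same class of models, a Gabor estimator with fixed, Lipschitz, compactly supported generators is asymptotically no better than the best orthonormal basis, whatever its redundancy. Over local Sobolev balls of order $\beta>1/2$, a truncated frame expansion can be asymptotically minimax, constant included, if and only if $r\ge 1+1/\beta$.

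---

A global estimator of spot volatility recovers the whole volatility path on a time interval. Malliavin & Mancino (2002) do this with Fourier series. Dare & Fengler (2017) use a Gabor frame, remove price jumps with the threshold of Mancini (2009), and study the consistency of the truncated expansion. Their reason for preferring a frame to a basis is that redundancy should dampen errors in the estimated coefficients. This suggests a question: how much can redundancy $r$ actually reduce the error of the estimated path?

The classical noise reduction results do not answer it. In Munch (1992) and Goyal et al. (1998), noise is added to the coefficients after they have been computed, and reconstruction removes the part lying outside the range of the analysis operator. Sampling error enters before the coefficients are computed, so it lies entirely inside that range. Any benefit must come from the way redundancy interacts with truncation.

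Such benefits are known for particular constructions. Examples are the averaged shifted histogram of Scott (1985) and the cycle spinning of Coifman & Donoho (1995). Hel-Or & Ben-Artzi (2020) give an upper bound, decreasing in the redundancy, for shrinkage in redundant transforms. De Canditiis et al. (2013) compute oracle risks in a given frame. Two benchmarks without a redundancy constraint are also known: the exponential kernel for semimartingale volatility (Foster & Nelson, 1996; Figueroa-López & Li, 2020), and the filter of Pinsker (1980) for Sobolev balls. We know of no earlier determination of the best risk over all frames of a given redundancy.

We determine this risk, with its exact constant, for a class of stochastic volatility models and for local Sobolev balls. The mechanism is that a truncated expansion of redundancy $r$ has rank at most $r$ times its trace, and asymptotically this is the only restriction that matters. In the stochastic models, no amount of redundancy removes more than the fraction $1-\pi/4\approx 21.5\%$ of the error of the best basis. Over Sobolev balls, the gain is complete at the finite redundancy $1+1/\beta$. Throughout, coefficients are either kept or discarded, and the choice does not depend on the data. If arbitrary weights are allowed, the cosine basis already attains both benchmarks. Our results therefore measure how well redundancy substitutes for shrinkage.

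Section 1 describes the price model. Section 2 contains the facts we need about frames. Sections 3 and 4 treat stochastic and smooth volatility. Section 5 returns to Gabor frames, and Section 6 concludes. Two arguments of a standard kind are given in Appendix A.

## 1 Prices

On a filtered probability space $(\Omega,\mathcal F,\{\mathcal F_t\},P)$ with a Brownian motion $W$, let

$$X_t=X_0+\int_0^t\mu_s\,ds+\int_0^t\sigma_s\,dW_s+J_t. \tag{1.1}$$

We observe $X$ at $t_i=i/n$, $0\le i\le n$, and estimate the spot variance $c=\sigma^2$ on $[0,1]$. Put $I_i=[t_i,t_{i+1})$, $\Delta_iX=X_{t_{i+1}}-X_{t_i}$, and

$$Y_i:=n(\Delta_iX)^2\,1_{\{(\Delta_iX)^2\le u_n\}}. \tag{1.2}$$

**1.1 Assumption**

1. The processes $\mu$ and $\sigma\ge0$ are progressively measurable, and $\sup_{t\le1}E(|\mu_t|^k+\sigma_t^k)<\infty$ for all $k$. The map $t\mapsto\mu_t$ is continuous in $L^4(P)$.
2. $J$ is an $\{\mathcal F_t\}$-Lévy process equal to the sum of its jumps. Its Lévy measure satisfies $\int(|x|^\alpha\wedge1)\,\nu(dx)<\infty$ for some $\alpha\in(0,1)$.
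3. The threshold is $u_n=n^{-2\varpi}$ with $1/(4-2\alpha)<\varpi<1/2$.

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2[0,1]$. The cosine basis is $e_0=1$, $e_j(t)=\sqrt2\cos(\pi jt)$. The letter $C$ denotes a constant that may change from line to line. We consider two models for $c$.

**1.2 Assumption** (stochastic volatility) There are $p\in(1,3)$ and $q,L>0$ such that the following hold.

1. $Ec_t^2=q$ and $E(c_t-c_s)^2\le C|t-s|^{p-1}$.
2. The eigenvalues $\gamma_1\ge\gamma_2\ge\cdots$ of the kernel $E(c_sc_t)$ satisfy $\gamma_j\sim Lj^{-p}$. Also $E\langle c,e_j\rangle^2\sim Lj^{-p}$.
3. $c_t=c_t^0+\int_0^t\varphi(t,s)\,dM_s$. Here the process $c^0$ is $\mathcal F_0$-measurable, $\varphi$ is deterministic with $\sup_t\int\varphi(t,s)^2ds<\infty$, and $M$ is a martingale with $EM_t^2=t$. Moreover $d\langle M,W\rangle_t=\eta_t\,dt$, and $t\mapsto\sigma_t\eta_t$ is continuous in $L^2(P)$.

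**1.1 Remark** The stationary Heston model, with any leverage, satisfies Assumption 1.2 with $p=2$. So does a stationary Ornstein–Uhlenbeck variance driven by a subordinator with all moments. Rough volatility is covered when $c$ is stationary, independent of $(W,J)$, and has a bounded spectral density asymptotic to a multiple of $|\xi|^{-p}$; see Widom (1963) for the eigenvalues. The Hurst index is then $(p-1)/2$.

**1.3 Assumption** (smooth volatility) The drift is zero. For some $\beta>1/2$ and $q,L>0$, the function $c$ is deterministic and belongs to

$$\mathcal C_n:=\Big\{c=\sqrt q+\sum_{j\ge1}\theta_je_j:\ \sum_{j\ge1}j^{2\beta}\theta_j^2\le L,\ \ \|c-\sqrt q\|_\infty\le1/\log n\Big\}.$$

Let $\mathcal H_n$ be the $n$-dimensional space of functions that are constant on each $I_i$, and let $\bar f$ be the orthogonal projection of $f$ onto it. We regard $Y$ as an element of $\mathcal H_n$. A *linear smoother* is an estimator $TY$, where $T$ is a non-random real $n\times n$ matrix. Write $\|T\|_2$ for the Frobenius norm and $\mathcal I$ for the identity, and set

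$$\mathrm{MISE}(T):=E\|TY-c\|^2,\qquad \mathcal R(T):=\frac n{2q}E\|(T-\mathcal I)\bar c\|^2+\|T\|_2^2. \tag{1.3}$$

**1.1 Lemma** *Suppose Assumption 1.1 holds together with Assumption 1.2 or 1.3. Then*

$$\mathrm{MISE}(T)=(1+o(1))\frac{2q}n\,\mathcal R(T)+E\|c-\bar c\|^2, \tag{1.4}$$

*uniformly over all $T$, and over $c\in\mathcal C_n$ in the second case. The last term is $O(n^{1-p})$ in the first case and $O(n^{-2(\beta\wedge1)})$ in the second.*

*Proof.* See Appendix A. □

The last term in (1.4) is negligible at the rates $n^{1/p-1}$ and $n^{-2\beta/(2\beta+1)}$ that occur below.

## 2 Frames

### 2.1 Redundancy and truncation

Finite families $\{f_k\}$ and $\{\tilde f_k\}$ in $\mathcal H_n$, possibly complex-valued, are *dual frames* if $x=\sum_k\langle x,\tilde f_k\rangle f_k$ for all $x\in\mathcal H_n$. The frame is *Parseval* if this holds with $\tilde f_k=f_k$. A non-random index set $\Theta$ gives the truncated expansion

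$$TY=\sum_{k\in\Theta}\langle Y,\tilde f_k\rangle f_k. \tag{2.5}$$

We require $T$ to be real, so that estimates are real-valued. The frames and $\Theta$ may depend on $n$.

**2.1 Definition** *Dual frames have redundancy at most $r$ if $\langle f_k,\tilde f_k\rangle\ge1/r$ for every $k$.*

Measuring redundancy by these inner products goes back to Balan et al. (2006). They sum to $n$, so such a frame has at most $rn$ elements. Every basis, orthogonal or not, has redundancy $1$. An equal-norm Parseval frame with $n'$ elements has redundancy $n'/n$. For dual Gabor frames on the line with parameters $a$ and $b$, all the inner products equal $ab$.

The operator in (2.5) has rank at most $|\Theta|$ and trace at least $|\Theta|/r$. It therefore belongs to

$$\mathcal T_n(r):=\{T:\ \operatorname{rank}T\le r\operatorname{tr}T\}. \tag{2.6}$$

We prove our lower bounds for this larger class. They use the theorem of Eckart & Young (1936) in the following form. If $B$ is positive semidefinite with eigenvalues $b_1\ge b_2\ge\cdots$, and $S$ has rank at most $N$, then

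$$\|S\|_2^2-2\operatorname{tr}(BS)\ge-\sum_{j\le N}b_j^2. \tag{2.7}$$

### 2.2 Frames with a prescribed truncation

Let $e_j^n\in\mathcal H_n$ equal $e_j$ at the midpoint of each $I_i$. Then $e_0^n,\dots,e_{n-1}^n$ is an orthonormal basis of $\mathcal H_n$, and

$$\bar e_j=\kappa_je_j^n,\qquad \kappa_j:=\frac{\sin(\pi j/2n)}{\pi j/2n}\in[2/\pi,1].$$

Write $T_m$ for the operator with $T_me_j^n=m_je_j^n$. We have $\langle\bar f,e_j^n\rangle=\kappa_j^{-1}\langle\bar f,e_j\rangle$. So if $0\le m_j\le1$, the triangle inequality and Bessel's inequality give

$$\Big|\,\|(T_m-\mathcal I)\bar f\|-\Big(\sum_{j<n}(1-m_j)^2\kappa_j^{-2}\langle f,e_j\rangle^2\Big)^{1/2}\Big|\le\frac\pi2\|f-\bar f\|. \tag{2.8}$$

The next construction is a weighted version of the harmonic frames in Goyal et al. (1998).

**2.1 Lemma** *Let $1\le N\le n\le n'-N$. Suppose $m_j\in[0,1]$, $m_j=0$ for $j\ge N$, and $\sum_jm_j=Nn/n'$. Then $T_m$ is a truncation of an equal-norm Parseval frame with $n'$ elements.*

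*Proof.* Put $N'=n'-N$. For $0\le k<N$ and $0\le l<N'$, define

$$f_k:=\frac1{\sqrt N}\sum_{j<N}\sqrt{m_j}\,\mathrm e^{2\pi\mathrm ijk/N}e_j^n,\qquad f_l':=\frac1{\sqrt{N'}}\sum_{j<n}\sqrt{1-m_j}\,\mathrm e^{2\pi\mathrm ijl/N'}e_j^n .$$

By orthogonality of characters, $\sum_k\langle\cdot,f_k\rangle f_k=T_m$ and $\sum_l\langle\cdot,f_l'\rangle f_l'=\mathcal I-T_m$. Every vector has squared norm $n/n'$. □

We apply the lemma with $n'=\lfloor rn\rfloor$, $r>1$ and $N=o(n)$. Its size condition then holds for large $n$, and the frame has redundancy at most $r$.

## 3 Volatility estimation: stochastic volatility

Define

$$w(x):=\frac{x^p}{1+x^p},\qquad G(y):=\int_0^yw(x)\,dx,\qquad \omega_p:=\int_0^\infty\frac{dx}{1+x^p}=\frac{\pi/p}{\sin(\pi/p)},$$

and, for $r\ge1$,

$$F_r(y):=\Big(\frac2r-1\Big)y+\Big(1-\frac1r\Big)^2\frac{y^2}{G(y)}+\frac{y^{1-p}}{p-1},\qquad \mathcal E_p(r):=\frac1{\omega_p}\min_{y>0}F_r(y). \tag{3.9}$$

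Finally, put $j_n:=(nL/2q)^{1/p}$ and $\rho_n:=2q\,\omega_p\,j_n/n$.

**3.1 Proposition** *Suppose Assumptions 1.1 and 1.2 hold. Then $\inf_T\mathrm{MISE}(T)\sim\rho_n$, the infimum being over all linear smoothers. For every $r\ge1$,*

$$\inf_{T\in\mathcal T_n(r)}\mathrm{MISE}(T)\sim\mathcal E_p(r)\,\rho_n .$$

*This value is attained asymptotically by truncating equal-norm Parseval frames of redundancy at most $r$. The frames depend only on $n$, $r$, $p$ and $L/q$.*

*Proof.* **Lower bound.** Let $\Sigma$ be $n/2q$ times the second-moment operator of $\bar c$. Denote its eigenvalues by $s_1\ge s_2\ge\cdots$, with $s_j=0$ for $j>n$. For $0\le\lambda\le1/r$ put

$$\chi_\lambda(s):=\frac{(s+\lambda)^2}{1+s}-\frac{2\lambda}r,\qquad \psi_\lambda(s):=s-\chi_\lambda(s)_+=\min\Big\{s,\ 1-2\lambda+\frac{2\lambda}r-\frac{(1-\lambda)^2}{1+s}\Big\}.$$

The function $\chi_\lambda$ is increasing. The function $\psi_\lambda$ is nondecreasing and 1-Lipschitz, and $0\le\psi_\lambda(s)\le s\wedge1$.

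We use the argument for reduced-rank Wiener filters (Scharf, 1991), with a multiplier $\lambda$ added for the trace. Let $T\in\mathcal T_n(r)$ have rank $N$. Set $S=T(\mathcal I+\Sigma)^{1/2}$ and $B=(\Sigma+\lambda\mathcal I)(\mathcal I+\Sigma)^{-1/2}$. By (2.6) and (2.7),

$$\begin{aligned}
\mathcal R(T)&=\operatorname{tr}\Sigma+\|S\|_2^2-2\operatorname{tr}(BS)+2\lambda\operatorname{tr}T\\
&\ge\sum_js_j-\sum_{j\le N}\chi_\lambda(s_j)\ \ge\ \sum_j\psi_\lambda(s_j).
\end{aligned}\tag{3.10}$$

For $\lambda=0$ this holds for every $T$.

The min-max principle gives $s_j\le n\gamma_j/2q$. Comparing traces,

$$\sum_j\Big(\frac{n\gamma_j}{2q}-s_j\Big)=\frac n{2q}E\|c-\bar c\|^2=O(n^{2-p})=o(j_n).$$

Since $\psi_\lambda$ is Lipschitz and $\gamma_j\sim Lj^{-p}$, dominated convergence yields

$$\frac1{j_n}\sum_j\psi_\lambda(s_j)\to\Psi(\lambda):=\int_0^\infty\psi_\lambda(x^{-p})\,dx. \tag{3.11}$$

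In particular $\Psi(0)=\omega_p$, which is the lower bound for unrestricted smoothers.

**Choice of the multiplier.** For a function $m$ on $(0,\infty)$ let

$$\mathcal Q(m):=\int_0^\infty\{m(x)^2+(1-m(x))^2x^{-p}\}\,dx .$$

For $y>0$ put

$$\lambda(y):=1-\Big(1-\frac1r\Big)\frac y{G(y)},\qquad m^y(x):=\{1-(1-\lambda(y))w(x)\}\,1_{\{x<y\}}.$$

Direct integration gives $\int m^y=y/r$ and $\mathcal Q(m^y)=F_r(y)$. Now use the identity

$$m^2+(1-m)^2s-2\lambda\Big(m-\frac1r\Big)=(1+s)\Big(m-\frac{s+\lambda}{1+s}\Big)^2+s-\chi_\lambda(s)$$

with $m=m^y(x)$ and $s=x^{-p}$, and integrate over $(0,y)$. It follows that $F_r(y)\ge\Psi(\lambda)$ for all $y$ and $\lambda$. Equality holds if $\lambda=\lambda(y)$ and $\chi_\lambda(y^{-p})=0$.

For $r=1$ these two equations hold at $y=\lambda=1$. For $r>1$, the function $\lambda(y)$ increases continuously from $-\infty$ to $1/r$. Let $y_0$ be its zero. The continuous function $y\mapsto\chi_{\lambda(y)}(y^{-p})$ is positive at $y_0$ and tends to $-1/r^2$ at infinity. It therefore vanishes at some $y_*>y_0$, where $\lambda_*:=\lambda(y_*)\in(0,1/r)$. In both cases

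$$\Psi(\lambda_*)=F_r(y_*)=\min_yF_r(y).$$

Together with (1.4), (3.10) and (3.11), this proves the lower bound.

**Attainment.** Consider multipliers $m_j\in[0,1]$ with $1-m_j\le Cj/j_n$ and $m_j\le C(j/j_n)^{-p}$. Suppose $m_{\lfloor xj_n\rfloor}\to m(x)$ for almost every $x$. Then (1.4), (2.8), Assumption 1.2(2) and dominated convergence give

$$\mathrm{MISE}(T_m)\sim\frac{2q\,j_n}n\,\mathcal Q(m). \tag{3.12}$$

The choice $m_j=1-w(j/j_n)$ has $\mathcal Q=\omega_p$, which proves the first claim. For $r=1$ take $m_j=1_{\{j<j_n\}}$, a truncation of an orthonormal basis.

For $r>1$ take $N=\lceil y_*j_n\rceil$ and

$$m_j=\{1-(1-\lambda_n)w(j/j_n)\}\,1_{\{j<N\}},$$

where $\lambda_n$ is chosen so that $\sum_jm_j=Nn/\lfloor rn\rfloor$. Then $\lambda_n\to\lambda_*$. Lemma 2.1 supplies the frame, and (3.12) applies with $m=m^{y_*}$. □

**3.1 Corollary** *The function $\mathcal E_p$ is continuous, nonincreasing and strictly greater than one. Moreover,*

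$$\mathcal E_p(1)=\frac{p^2\sin(\pi/p)}{\pi(p-1)}\le\frac4\pi,\qquad \mathcal E_p(r)-1\sim\frac{(\omega_pr)^{1-2p}}{(2p-1)\,\omega_p}\quad(r\to\infty).$$

*For $p=2$ we have $G(y)=y-\arctan y$, $\mathcal E_2(1)=4/\pi$, and $\mathcal E_2(r)-1\sim16/(3\pi^4r^3)$.*

*Proof.* Since $G(y)\le y$, we have $F_r(y)\ge y/r^2+y^{1-p}/(p-1)$. The minimizers thus stay in a compact set, locally uniformly in $r$, which gives continuity. Monotonicity holds because the classes (2.6) are nested.

Next, $\min F_1=p/(p-1)$. The bound $4/\pi$ is the inequality $\sin\pi u\le4u(1-u)$ at $u=1/p$, which follows from the product formula for the cosine.

Completing the square in $\mathcal Q(m^y)$ gives

$$F_r(y)-\omega_p=\int_y^\infty\frac{dx}{x^p(1+x^p)}+\frac1{G(y)}\Big(\frac yr-\int_0^y\frac{dx}{1+x^p}\Big)^2>0 .$$

The second term vanishes at $y_0\sim\omega_pr$, which gives the asymptotic upper bound. For $y\le(1+\epsilon)\omega_pr$, the first term gives the matching lower bound up to a factor that tends to one as $\epsilon\to0$. For larger $y$, the second term is at least a positive multiple of $1/r$, which dominates $r^{1-2p}$. □

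## 4 Volatility estimation: smooth volatility

Let $r_*:=1+1/\beta$. For $1\le r<r_*$, let $\lambda\in(0,1/r]$ be the solution of

$$\int_0^1\max\{1-x^\beta,\lambda\}\,dx=\frac1r .$$

For $r\ge r_*$ put $\lambda=0$. In both cases define

$$V(r):=\int_0^1\max\{1-x^\beta,\lambda\}^2\,dx=\frac{2\lambda}r-\lambda^2+\int_0^1(1-x^\beta-\lambda)_+^2\,dx, \tag{4.13}$$

and

$$\rho_n(r):=\min_{y>0}\Big\{Ly^{-2\beta}+\frac{2q}nV(r)y\Big\}=(2\beta+1)L^{\frac1{2\beta+1}}\Big(\frac{qV(r)}{\beta n}\Big)^{\frac{2\beta}{2\beta+1}}. \tag{4.14}$$

**4.1 Proposition** *Suppose Assumptions 1.1 and 1.3 hold. For every $r\ge1$,*

$$\inf_{T\in\mathcal T_n(r)}\ \sup_{c\in\mathcal C_n}\mathrm{MISE}(T)\sim\rho_n(r),$$

*and this value is attained asymptotically by truncating equal-norm Parseval frames of redundancy at most $r$. The minimax risk over all estimators, linear or not, is asymptotic to $\rho_n(r_*)$. Hence a truncated expansion of redundancy at most $r$ can be asymptotically minimax if and only if $r\ge1+1/\beta$.*

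*Proof.* **Lower bound.** Let $T\in\mathcal T_n(r)$ have rank $N$. We may restrict attention to a subsequence along which its maximal risk is $O(n^{-2\beta/(2\beta+1)})$.

Put $j_0=\lceil(\log n)^{3/(2\beta-1)}\rceil$, and consider the functions $f=\sum_{j_0<j<n}\theta_je_j$ with $\sum j^{2\beta}\theta_j^2\le L$. By the Cauchy–Schwarz inequality, $\|f\|_\infty\le Cj_0^{1/2-\beta}$. So $\sqrt q\pm f\in\mathcal C_n$ for large $n$. Let $D$ be the supremum of $\|(T-\mathcal I)\bar f\|^2$ over these $f$. Averaging over the two signs in (1.4) gives

$$\sup_{c\in\mathcal C_n}\mathrm{MISE}(T)\ge(1-o(1))\Big(D+\frac{2q}n\|T\|_2^2\Big). \tag{4.15}$$

For a large constant $K$, set $y=\min\{(L/D)^{1/(2\beta)},Kn^{1/(2\beta+1)}\}$. Then $y\asymp n^{1/(2\beta+1)}$, and $z:=y\,\kappa_{\lfloor y\rfloor}^{1/\beta}\sim y$. Recall that $\bar e_j=\kappa_je_j^n$ and that $\kappa_j$ decreases in $j$. Every real $x=\sum_{j_0<j<z}x_je_j^n$ therefore satisfies

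$$\|(T-\mathcal I)x\|^2\le\sum_j(j/z)^{2\beta}x_j^2 .$$

Thus $T$ is injective on the span of these vectors, and

$$N\ge z-j_0-1,\qquad \langle Te_j^n,e_j^n\rangle\ge1-(j/z)^\beta\quad(j_0<j<z).$$

Let $d_j=(1-(j/z)^\beta-\lambda)_+$ for $j>j_0$, and $d_j=0$ otherwise. Let $B$ be the operator with $Be_j^n=(\lambda+d_j)e_j^n$. The diagonal bounds and (2.6) give

$$\operatorname{tr}(BT)\ge\frac{\lambda N}r+\sum_jd_j(\lambda+d_j).$$

The squares of any $N$ eigenvalues of $B$ sum to at most $N\lambda^2+\sum_j(2\lambda d_j+d_j^2)$. Hence (2.7) and (4.13) yield

$$\|T\|_2^2\ge N\Big(\frac{2\lambda}r-\lambda^2\Big)+\sum_jd_j^2\ge(V(r)-o(1))\,y .$$

If $y=(L/D)^{1/(2\beta)}$, then (4.15) is at least $(1-o(1))\rho_n(r)$. Otherwise the variance term alone exceeds $\rho_n(r)$, provided $K$ is large enough.

**Attainment.** Let $y$ be the minimizer in (4.14). For $r=1$ take $m_j=1_{\{j<y\}}$. For $r>1$ put $n'=\lfloor rn\rfloor$, and let $N$ be the least integer such that $N\ge y$ and $Nn/n'\ge\sum_{j\ge0}(1-(j/y)^\beta)_+$. By continuity there is a $\lambda_n\in[0,1]$ for which

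$$m_j:=\max\{1-(j/y)^\beta,\lambda_n\}\,1_{\{j<N\}}$$

satisfies $\sum_jm_j=Nn/n'$. Lemma 2.1 supplies the frame.

We have $N/y\to\max\{1,r/r_*\}$. Passing to the limit in the equation for $\lambda_n$ shows that $\lambda_n\to\lambda$, so $\sum_jm_j^2\sim V(r)y$. Also $0\le1-m_j\le\min\{1,(j/y)^\beta\}$, and $\kappa_j\to1$ uniformly for $j=O(y)$. Therefore

$$\max_{1\le j<n}(1-m_j)^2\kappa_j^{-2}j^{-2\beta}\le(1+o(1))\,y^{-2\beta}.$$

By (2.8) and (1.4), the maximal risk of $T_m$ is at most $(1+o(1))\rho_n(r)$.

**All estimators.** That no estimator improves on $\rho_n(r_*)$ is Pinsker's bound, which we verify for this model in Appendix A. Finally, $V(r)>V(r_*)$ exactly when $r<r_*$. □

For $\beta=1$ the price of insufficient redundancy has the closed form

$$\frac{\rho_n(r)}{\rho_n(2)}=\Big\{1+2\Big(\frac2r-1\Big)_+^{3/2}\Big\}^{2/3}. \tag{4.16}$$

**Table 1:** Smallest asymptotic risk at redundancy $r$, relative to the benchmark.

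| $r$ | 1 | 1.25 | 1.5 | 2 | 3 | 4 |
|---|---|---|---|---|---|---|
| Stochastic, $p=2$ | 1.273 | 1.098 | 1.044 | 1.014 | 1.003 | 1.001 |
| Smooth, $\beta=1$ | 2.080 | 1.550 | 1.242 | 1 | 1 | 1 |

Note: The entries are rounded values of (3.9) and (4.16).

## 5 Volatility estimation: Gabor frames

### 5.1 Compactly supported generators

Let $g$ and $\tilde g$ be real, Lipschitz, compactly supported generators of dual Gabor frames, with elements $g_{h,k}(t)=\mathrm e^{2\pi\mathrm ihat}g(t-kb)$. The redundancy is $r=1/(ab)$. Put

$$Q(t,s):=\sum_kg(t-kb)\,\tilde g(s-kb).$$

This function is bounded and Lipschitz, and it vanishes when $|t-s|$ is large. Duality is equivalent to the following condition (Ron & Shen, 1997):

$$Q(t,t)=a,\qquad Q(t,t-j/a)=0\quad(j\in\mathbb Z\setminus\{0\}). \tag{5.17}$$

We allow both frames to be dilated by a factor $\ell=\ell_n\in(0,1]$, which leaves $r$ unchanged. We keep all time shifts and the frequencies $|h|\le H=H_n$. With $A:=(2H+1)a/\ell$, the estimator evaluated on the grid has the matrix

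$$T_{ij}=\frac{K(t_i,t_j)}n,\qquad K(t,s):=\frac1\ell\,Q\Big(\frac t\ell,\frac s\ell\Big)\frac{\sin(\pi A(t-s))}{\sin(\pi a(t-s)/\ell)}. \tag{5.18}$$

The case $\ell=1$, $H_n\to\infty$ is the estimator of Dare & Fengler (2017), held constant between observation times.

**5.1 Proposition** *Suppose Assumptions 1.1 and 1.2 hold. Let $T$ be given by (5.18), and put $\Lambda:=\liminf_n\mathrm{MISE}(T)/\rho_n$.*

1. *If $H_n\to\infty$, then $\Lambda\ge\mathcal E_p(1)$, whatever the value of $r$.*
2. *For all sequences $H_n$ and $\ell_n$, we have $\Lambda\ge\mathcal E_p(r)$.*
3. *If $p=2$, then for all sequences $H_n$ and $\ell_n$ we have $\Lambda\ge1+\delta/r$, where $\delta>0$ is an absolute constant.*

*Proof.* **Part 1.** The diagonal entries of $T$ equal $A/n$. If $A>n/2$, then $\mathcal R(T)\ge n/4$, which is of larger order than $j_n$. So assume $A\le n/2$.

Write $u=t-s$. By (5.17) and the Lipschitz property,

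$$\Big|\frac{Q(t,s)}{\sin\pi au}-\frac1{\pi u}\Big|\le\frac C{1+|u|},\qquad\text{so}\qquad\Big|K(t,s)-\frac{\sin\pi Au}{\pi u}\Big|\le\frac C{\ell+|u|}.$$

Let $N_0$ be an odd integer with $|N_0-A|\le1$. For $|u|<1$,

$$\Big|\frac{\sin\pi N_0u}{\sin\pi u}-\frac{\sin\pi Au}{\pi u}\Big|\le\frac C{1-|u|}.$$

The matrix $\Pi_{ij}=\sin(\pi N_0(t_i-t_j))/\{n\sin(\pi(t_i-t_j))\}$ is an orthogonal projection of rank $N_0$. Sum the squares of the last two bounds over the grid, noting that $n\ell\ge1$ for large $n$. Since $H_n\to\infty$, we obtain

$$\|T-\Pi\|_2^2\le C(\ell^{-1}+\log n)=o(\max\{N_0,j_n\}).$$

Let $\Sigma'$ be $\Sigma$ with each eigenvalue $s_j$ replaced by $s_j\wedge1$. Put $\mathcal R'(T)=\|(T-\mathcal I)\Sigma'^{1/2}\|_2^2+\|T\|_2^2$, so that $\mathcal R'\le\mathcal R$. The triangle inequality gives

$$\mathcal R'(T)^{1/2}\ge\mathcal R'(\Pi)^{1/2}-\sqrt2\,\|T-\Pi\|_2 .$$

Moreover,

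$$\mathcal R'(\Pi)=\operatorname{tr}((\mathcal I-\Pi)\Sigma')+N_0\ge\max\{N_0,\operatorname{tr}\Sigma'\}.$$

Hence $\mathcal R(T)\ge(1-o(1))\operatorname{tr}\Sigma'$. By (3.11) with $r=\lambda=1$, we have $\operatorname{tr}\Sigma'\sim\omega_p\mathcal E_p(1)j_n$. Part 1 follows from (1.4).

**Part 2.** By part 1 and a subsequence argument, we may assume that $H$ is constant and that $A/j_n\to\zeta\in[0,\infty]$. Counting the time shifts whose supports meet $[0,1]$ gives

$$\operatorname{tr}T=A,\qquad N:=\operatorname{rank}T\le rA(1+C\ell).$$

If $\zeta=0$, then $N=o(j_n)$. Since $\mathcal R(T)\ge\sum_{j>N}s_j$, it follows that $\mathcal R(T)/j_n\to\infty$. If $\zeta>0$, then $\ell\to0$, so $T\in\mathcal T_n(r')$ eventually, for each $r'>r$. Now apply Proposition 3.1 and the continuity of $\mathcal E_p$.

**Part 3.** We make the same reductions. If $\zeta=\infty$, then $\|T\|_2^2\ge A^2/N$ is of larger order than $j_n$. So let $0<\zeta<\infty$, in which case $A\asymp\ell^{-1}\asymp n^{1/2}$.

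With $T^\dagger=\Sigma(\mathcal I+\Sigma)^{-1}$, every matrix $S$ satisfies

$$\mathcal R(S)=\mathcal R(T^\dagger)+\|(S-T^\dagger)(\mathcal I+\Sigma)^{1/2}\|_2^2 .$$

Let $T^\circ$ have the multipliers $1/(1+(j/j_n)^2)$. By the proof of Proposition 3.1, both $\mathcal R(T^\dagger)$ and $\mathcal R(T^\circ)$ are asymptotic to $\pi j_n/2$. So $\|T^\circ-T^\dagger\|_2^2=o(j_n)$, and

$$\Lambda\ge1+\frac2\pi D,\qquad D:=\liminf_n\frac{\|T-T^\circ\|_2^2}{j_n}.$$

Put $d=\lfloor n/A\rfloor$ and $(Ux)_i=(x_{i+d}+x_{i-d})/2$, with indices reflected at both ends of the sample. Then $Ue_j^n=\cos(\pi jd/n)e_j^n$, so

$$\frac{\operatorname{tr}(UT^\circ)}{j_n}\to\int_0^\infty\frac{\cos(\pi x/\zeta)}{1+x^2}\,dx=\frac\pi2\mathrm e^{-\pi/\zeta}.$$

On the other hand, $K(s\pm1/A,s)=0$. This follows from (5.18) if $H\ge1$, and from (5.17) if $H=0$. The kernel $K$ is $O(A)$ and has Lipschitz constant $O(A^2)$. Treating the $O(d)$ reflected terms separately, we find

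$$\operatorname{tr}(UT)=O(A^2/n+dA/n)=O(1).$$

Let $T'$ keep the first $\lceil rj_n\rceil$ multipliers of $T^\circ$. Asymptotically, $T^\circ-T'$ has trace at most $j_n/r$ and squared Frobenius norm at most $j_n/r^3$. Also $T-T'$ has rank at most $(r+r\zeta+o(1))j_n$. Apply the inequality $|\operatorname{tr}S|\le(\operatorname{rank}S)^{1/2}\|S\|_2$ to $T-T'$ and to $U(T-T')$. This gives

$$\max\Big\{\Big|\zeta-\frac\pi2\Big|,\ \frac\pi2\mathrm e^{-\pi/\zeta}\Big\}\le\sqrt{r(1+\zeta)}\,\big(\sqrt D+r^{-3/2}\big)+\frac1r .$$

The left side is at least $\delta_0\sqrt{1+\zeta}$ for an absolute constant $\delta_0>0$. Hence $\delta_0\le\sqrt{rD}+2/r$, and $D\ge\delta_0^2/(4r)$ whenever $r\ge4/\delta_0$. For smaller $r$, part 2 gives $\Lambda\ge\mathcal E_2(4/\delta_0)>1$. □

If $\ell=1$, consistency forces $H_n\to\infty$. So part 1 shows that fixed generators of this kind never improve asymptotically on the truncated cosine series. To gain from redundancy, the window must shrink while the number of retained frequencies stays bounded. Even then, part 3 shows that for $p=2$ the excess risk is at least of order $1/r$, whereas the best frames achieve order $1/r^3$.

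### 5.2 A Gabor frame of redundancy two

Let $y<n$ be a positive integer, and put $a=y/2$ and $b=1/y$. Define $g$ through its Fourier transform $\hat g(\xi)=\int g(t)\mathrm e^{-2\pi\mathrm i\xi t}dt$ by

$$\hat g(\xi):=\sqrt{b\,(1-|\xi|/a)_+}.$$

The support of $\hat g$ has length $1/b$, and $\sum_h\hat g(\xi-ha)^2=b$. Hence $g$ generates a Parseval Gabor frame of redundancy two. It decays like $|t|^{-3/2}$.

Extend $Y_i$ to all $i\in\mathbb Z$ by reflection at $0$ and $1$, and put $t_i'=(i+\frac12)/n$. Keep only the frequency $h=0$, and set

$$(TY)_i:=\sum_{k\in\mathbb Z}\hat c_k\,g(t_i'-kb),\qquad \hat c_k:=\frac1n\sum_{l\in\mathbb Z}Y_l\,g(t_l'-kb). \tag{5.19}$$

**5.2 Proposition** *Suppose Assumption 1.1 holds. The estimator (5.19) belongs to $\mathcal T_n(2)$.*

1. *Under Assumption 1.2 with $p=2$ and $y\sim\sqrt6\,j_n$, we have $\mathrm{MISE}(T)/\rho_n\to\frac4\pi\sqrt{2/3}\approx1.040$.*
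2. *Under Assumption 1.3 with $\beta=1$ and $y\sim(3nL/q)^{1/3}$, the estimator is asymptotically minimax among all estimators.*

*Proof.* Let $|\xi|<n/2$. Poisson summation, first in $l$ and then in $k$, shows that (5.19) multiplies the sequence $\mathrm e^{2\pi\mathrm i\xi t_l'}$ by $\hat g(\xi)^2/b$. The aliased terms vanish because $a<n/2$ and $2a=1/b$. Thus $T=T_m$ with $m_j=(1-j/y)_+$. Its rank is $y$ and its trace is $(y+1)/2$.

Part 1 follows from (3.12), since $m(x)=(1-x/z)_+$ has $\mathcal Q(m)=z/3+2/z$. Part 2 follows from the attainment step of Proposition 4.1, with $V(2)=1/3$. □

The weights $m_j$ are Fejér's weights, familiar from Fourier estimation of spot volatility. What the proposition adds is that they arise from plain truncation of a Gabor expansion. By Proposition 4.1, no truncated expansion of redundancy $r<2$ is asymptotically minimax for $\beta=1$.

## 6 Conclusion

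For truncation at non-random index sets, we have found the exact value of redundancy in two models of spot volatility. In the stochastic model the gain over the best basis is at most $21.5\%$, and for $p=2$ redundancy two captures nearly all of it. In the smooth model the gain is complete at redundancy $1+1/\beta$. Fixed Gabor generators of the kind considered in Section 5.1 capture none of the gain in the stochastic model.

Our optimal frames are tuned with knowledge of the model constants, and we have not studied data-driven choices. We have also not determined the exact optimum within the class of Gabor frames under stochastic volatility.

# Appendices

## A Proofs

**Proof of Lemma 1.1.** By orthogonality, $\mathrm{MISE}(T)=E\|TY-\bar c\|^2+E\|c-\bar c\|^2$. Under Assumption 1.2, the bound on the last term follows from the increment condition. Under Assumption 1.3, split the cosine series at $j=n$. The tail has squared norm at most $Ln^{-2\beta}$. The remaining part $f$ satisfies $\|f-\bar f\|^2\le\|f'\|^2/n^2\le Cn^{-2(\beta\wedge1)}$.

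For $s\in I_i$ put $U_s=\int_{t_i}^s\sigma\,dW$, and let $S_i=\int_{I_i}\sigma\,dW$. Write $Y_i=\bar c_i+\varepsilon_i+Z_i$, where

$$\varepsilon_i:=n\Big(S_i^2-\int_{I_i}c_s\,ds\Big)=2n\int_{I_i}U_s\sigma_s\,dW_s .$$

We show that, uniformly over real vectors $x$ and $v$, with $|x|$ the Euclidean norm,

$$E\Big(\sum_ix_i\varepsilon_i\Big)^2=(2q+o(1))|x|^2, \tag{A.20}$$

$$\Big|E\Big(\sum_ix_i\varepsilon_i\sum_iv_i\bar c_i\Big)\Big|\le o(1)\,|x|\,\Big\{E\Big(\sum_iv_i\bar c_i\Big)^2\Big\}^{1/2}, \tag{A.21}$$

$$E\Big(\sum_ix_iZ_i\Big)^2=o(1)|x|^2. \tag{A.22}$$

Take $x$ to be a row of $T$ and $v$ the same row of $T-\mathcal I$. Summing over rows and using the Cauchy–Schwarz inequality then gives (1.4).

*Proof of (A.20).* The $\varepsilon_i$ are martingale differences, with $E\varepsilon_i^2=4n^2\int_{I_i}E(U_s^2c_s)\,ds$. Under either assumption, $c_s-c_{t_i}\to0$ in $L^2(P)$ and $Ec_{t_i}^2\to q$, uniformly. Hence

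$$E(U_s^2c_s)=\int_{t_i}^sE(c_uc_{t_i})\,du+o(1/n)=q(s-t_i)+o(1/n).$$

So $E\varepsilon_i^2=2q+o(1)$.

*Proof of (A.21).* The left side is zero when $c$ is deterministic. Under Assumption 1.2, the stochastic Fubini theorem gives $\sum_iv_i\bar c_i=V_0+\int_0^1\phi\,dM$, with $V_0$ measurable with respect to $\mathcal F_0$ and $\phi$ deterministic. The second moment of this variable is at least $\|\phi\|^2$. We have $E(\varepsilon_iV_0)=0$ and

$$E\Big(\varepsilon_i\int_0^1\phi\,dM\Big)=2n\int_{I_i}\phi(s)\,E\{U_s(\sigma_s\eta_s-\sigma_{t_i}\eta_{t_i})\}\,ds .$$

The inner expectation is $o(n^{-1/2})$, so the right side is $o(1)\|\phi\|_{L^2(I_i)}$. Summing against $x_i$ proves (A.21).

*Proof of (A.22).* We use standard truncation estimates, as in Jacod & Protter (2012). Write $E_i$ for conditional expectation given $\mathcal F_{t_i}$. Splitting off the martingale part gives

$$E\Big(\sum_ix_iZ_i\Big)^2\le2|x|^2\Big\{\max_iEZ_i^2+n\max_iE(E_iZ_i)^2\Big\}.$$

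It therefore suffices to show that $Z_i=o(1)$ and $E_iZ_i=o(n^{-1/2})$ in $L^2(P)$, uniformly in $i$. Let $B_i=\int_{I_i}\mu_s\,ds$ and $\xi_i=B_i+S_i$. Then $Z_i=Z_i'+Z_i''$, where $Z_i'=n(B_i^2+2B_iS_i)$ and $Z_i''=Y_i-n\xi_i^2$.

The moment assumptions give $EZ_i'^2=O(1/n)$. Also

$$E_iZ_i'=nE_iB_i^2+2nE_i\{(B_i-\mu_{t_i}/n)S_i\},$$

which is $o(n^{-1/2})$ in $L^2(P)$ because $\mu$ is continuous in $L^4(P)$.

Put $\tau=u_n^{1/2}$. Distinguishing whether $|\xi_i|$ and $|\Delta_iJ|$ exceed $\tau/2$, we find

$$|Z_i''|\le2n\tau\,(|\Delta_iJ|\wedge\tau)+4n\xi_i^2\,1_{\{|\xi_i|>\tau/2\}}.$$

Since $\varpi<1/2$ and all moments are bounded, the last term is smaller in $L^2(P)$ than any power of $1/n$. By subadditivity,

$$E_i(|\Delta_iJ|\wedge\tau)\le\frac1n\int(|x|\wedge\tau)\,\nu(dx)\le\frac{C\tau^{1-\alpha}}n .$$

The first term in the bound for $|Z_i''|$ thus has conditional mean at most $C\tau^{2-\alpha}=o(n^{-1/2})$. Its second moment is at most $Cn\tau^{4-\alpha}=o(1)$. □

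**Proof of the lower bound over all estimators in Proposition 4.1.** We follow Pinsker (1980) and use the van Trees inequality (Gill & Levit, 1995). That inequality bounds the Bayes squared error of a coordinate from below by the reciprocal of the sum of its expected Fisher information and the Fisher information of its prior.

The process $J$ is independent of $W$, and revealing it can only help. We may therefore assume that the observations are independent $N(0,\bar c_i/n)$ variables.

Let $y$ be the minimizer in (4.14) for $r=r_*$. Since $V(r_*)=2\beta^2/\{(\beta+1)(2\beta+1)\}$, we have

$$L=\frac{2q}n\,\frac{\beta\,y^{2\beta+1}}{(\beta+1)(2\beta+1)},\qquad \rho_n(r_*)=\frac{2q}n\,\frac{\beta y}{\beta+1}.$$

Fix $\epsilon\in(0,1)$. Choose a smooth, compactly supported density with mean zero, variance one and Fisher information at most $1+\epsilon$. For $1\le j<y$, draw $\theta_j/\tau_j$ independently from this density, where

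$$\tau_j^2:=(1-\epsilon)\frac{2q}n\{(y/j)^\beta-1\}.$$

Set all other $\theta_j$ to zero. Under this prior,

$$\|c-\sqrt q\|_\infty\le C\sum_j\tau_j\le Cn^{-1/2}(y+y^{\beta/2})\log y=o(1/\log n).$$

The sum $\sum_jj^{2\beta}\theta_j^2$ has mean tending to $(1-\epsilon)L$, and each of its terms is $O(1/y)$. By Hoeffding's inequality, $c\notin\mathcal C_n$ with probability at most $\mathrm e^{-y/C}$.

Given any estimator, clip its first cosine coefficients to the range of the prior. This does not increase their squared errors, and it makes the total of these errors bounded. So the exceptional event is negligible.

The Fisher information for each $\theta_j$ is at most $(1+o(1))n/2q$. By Bessel's inequality and the van Trees inequality, the maximal risk is at least

$$\sum_{1\le j<y}\Big\{(1+o(1))\frac n{2q}+\frac{1+\epsilon}{\tau_j^2}\Big\}^{-1}-O(\mathrm e^{-y/C})\ \ge\ (1-o(1))\,\frac{1-\epsilon}{1+\epsilon}\,\frac{2q}n\sum_{1\le j<y}\{1-(j/y)^\beta\}.$$

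The last sum is asymptotic to $\beta y/(\beta+1)$. Letting $\epsilon\downarrow0$ completes the proof. □
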